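# Error Bounds for Deep Stochastic Mechanics, With or Without Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Stochastic Mechanics (DSM), introduced by Orlova et al., simulates the Schrödinger equation by learning the drift of Nelson's diffusion from a residual loss evaluated on the learned trajectories. Its main theorem bounds the mean-square position error at each time by the loss, for nodeless solutions with Lipschitz velocities. We show that this bound fails in two dimensions, because the loss can overlook a magnetic field. We then prove a stronger theorem for a loss with one first-order correction, which vanishes in dimension one and for gradient networks. This loss linearly controls the velocity error, the maximal distance between whole trajectories, and the relative entropy of the path laws. The theorem covers finite-energy wave functions with nodes, with a constant determined by the networks and the potential alone. The trajectory bound holds for every diffusion strength, including the Bohmian limit. For the uncorrected loss we prove a Hölder bound. Explicit examples show that the exponential dependence of our constant on the networks cannot be removed.

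## 1 Introduction

High-dimensional quantum dynamics is usually simulated without a reference solution. A neural solver therefore needs a theorem that turns its training loss into an error bound. Ideally, the hypotheses of this theorem can be checked without knowing the wave function.

Orlova et al. [1] proposed such a theorem for DSM, whose loss is averaged over trajectories generated by the networks themselves. Their result assumes that $\nabla\psi/\psi$ is globally Lipschitz. This is hard to verify, and an arbitrarily small change of the initial state can destroy it. The result also says nothing about the learned velocities, and bounding their error by the loss is left open in [1, Appendix I]. We address both points, and we correct the theorem along the way.

### 1.1 Problem Formulation

Let $V:\mathbb R^d\times[0,T]\to\mathbb R$, and let $\psi$ solve

$$i\hbar\,\partial_t\psi=-\frac{\hbar^2}{2m}\Delta\psi+V\psi,\qquad \|\psi_0\|_{L^2}=1 .$$

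Put $\kappa=\hbar/m$ and $\rho=|\psi|^2$. The osmotic velocity $u$ and the current velocity $v$ are defined by $w=u+iv=\kappa\nabla\psi/\psi$, with $w=0$ where $\psi=0$. Their neural approximations are $\tilde u,\tilde v$, and $\tilde w=\tilde u+i\tilde v$. For $\nu\ge0$ consider

$$dY^\nu=(v+\nu u)(Y^\nu,t)\,dt+\sqrt{\nu\kappa}\,dW,\qquad dX^\nu=(\tilde v+\nu\tilde u)(X^\nu,t)\,dt+\sqrt{\nu\kappa}\,dW .$$

Here $Y^\nu$ is any weak solution with density $\rho(\cdot,t)$ at every time. The process $X^\nu$ uses the same noise and starts at $Y^\nu(0)$. Training uses $\nu=1$, and we write $X=X^1$, $Y=Y^1$. Appendix A collects the notation.

The two residuals minimized in [1] are the real and imaginary parts of

$$r=\partial_t\tilde w-\frac i2\nabla(\tilde w\cdot\tilde w)-\frac{i\kappa}2\nabla\operatorname{div}\tilde w+\frac im\nabla V .$$

With unit weights, the loss is

$$\mathcal L_{\rm DSM}=\mathbb E|(\tilde w-w)(X(0),0)|^2+\int_0^T\mathbb E|r(X(t),t)|^2dt .$$

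Other positive weights change it by at most a constant factor. The Strong Convergence Bound of [1, Section 4.3 and Appendix F] asserts that

$$\sup_{t\le T}\mathbb E|X(t)-Y(t)|^2\le C\,\mathcal L_{\rm DSM},\tag{1}$$

where $C$ depends on $T$ and on the Lipschitz constants of $u,v,\tilde u,\tilde v$.

## 2 Related Work

Stochastic mechanics is due to Nelson [2], and Carlen [3] constructed its diffusions for finite-energy states. Dell'Antonio and Posilicano [4] proved that their laws converge when exact wave functions converge in $H^1$. That result involves no residual or learned drift.

Our error functional $\int\rho|\tilde w-w|^2$ is the relative energy of quantum hydrodynamics. It was used for weak–strong stability by Giesselmann, Lattanzio and Tzavaras [5] and, with the osmotic velocity as a separate unknown, by Bresch, Gisclon and Lacroix-Violet [6]. Lemma B.3 is a wave-function version of their computation. Such estimates weight the residual by the unknown density $\rho$, whereas DSM can only sample the law of $X$. Passing between these two measures is the main issue here.

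Losses evaluated along a model's own flow were analyzed for Fokker–Planck equations by Shen et al. [7] and by Boffi and Vanden-Eijnden [8]. Our Lemma B.4 adapts the entropy estimates of Föllmer [9] and of Bogachev, Röckner and Shaposhnikov [10]. For the Schrödinger equation, the classical a posteriori bound [11] requires an approximate wave function, which a pair of vector fields need not define. Recently, Wang [12] proved that zero loss in a related Bohmian scheme recovers a nodeless solution exactly. We know of no quantitative bound for DSM other than (1).

## 3 Contributions

- We prove a linear error bound that allows nodes and has a constant independent of the true solution. A second version needs only the Lipschitz hypotheses of [1] and a finite second moment.
- We bound the velocity error by the loss, which answers the question of [1] for the corrected loss. We also obtain pathwise and relative-entropy bounds, including for values of $\nu$ not used in training.
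- We show that (1) fails, even for one fixed Gaussian solution and an arbitrary constant. For the uncorrected loss we prove a Hölder bound instead.
- We show that the constant must grow exponentially with the Lipschitz constant of the networks, and that it cannot depend on that constant and $T$ alone.

| | Statement in [1] | Theorem 4.2 |
|---|---|---|
| Loss | $\mathcal L_{\rm DSM}$ | $\mathcal L$, equal to $\mathcal L_{\rm DSM}$ for $d=1$ or gradient networks |
| Nodes | excluded | allowed under (A) |
| Position error | $\sup_t\mathbb E$ | $\mathbb E\sup_t$ |
| Velocity error, path entropy | not bounded | bounded |
| Sampler | $\nu=1$ | every $\nu\ge0$ |
| Growth in $T$ | $e^{T^2+O(T)}$ | $e^{O(T)}$ |

## 4 Error Bounds for Learned Velocities

### 4.1 Correcting the Loss

The true velocities are gradients, but the networks need not be. Let $\Omega_{jk}=\partial_j\tilde w_k-\partial_k\tilde w_j$ and define $R=r-\Omega\tilde v$. In coordinates,

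$$R_j=\partial_t\tilde w_j+\tilde v_k\partial_k\tilde w_j-i\tilde u_k\partial_j\tilde w_k-\frac{i\kappa}2\partial_j\partial_k\tilde w_k+\frac im\partial_jV .\tag{2}$$

The term $\Omega\tilde v$ has the form of a Lorentz force, and subtracting it makes the residual Galilean invariant. Our loss is

$$\mathcal L=\mathbb E|(\tilde w-w)(X(0),0)|^2+\int_0^T\mathbb E|R(X(t),t)|^2dt .$$

If $d=1$, or if $\tilde u$ and $\tilde v$ are gradients, then $\Omega=0$ and $\mathcal L=\mathcal L_{\rm DSM}$.

**Remark 4.1.** The correction costs one Jacobian–vector product and one vector–Jacobian product per network. It leaves the gradient-of-divergence term of [1] intact, so the order of the cost of evaluating the loss is unchanged.

### 4.2 Theoretical Guarantees

Throughout, $V$ and $\nabla V$ are continuous, $\int|x|^2\rho_0<\infty$, and $\tilde u,\tilde v\in C^{2,1}$ satisfy

$$\ell:=\|\nabla\tilde u\|_\infty+\|\nabla\tilde v\|_\infty<\infty .$$

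Let $\Sigma=\{f\in H^1:|x|f\in L^2\}$. We need just one of the following two assumptions.

**(A)** $\psi\in C([0,T];\Sigma)$ is a distributional solution, and $|\nabla V|\le C(1+|x|)$. The second spatial derivatives of $\tilde w$ are bounded, and $R(\cdot,t)$ is $M$-Lipschitz for every $t$. In this case set $\gamma=\ell+\sqrt{2M}$.

**(B)** $\psi$ is a classical solution without zeros, $u,v\in C^{2,1}$, and $\ell_*:=\|\nabla u\|_\infty+\|\nabla v\|_\infty<\infty$. In this case set $\gamma=3(\ell+\ell_*)$.

Assumption (B) is the regularity assumed in [1]. Assumption (A) places no restriction on the zeros of $\psi$.

**Theorem 4.2 (Velocity, Path and Entropy Bounds).** *Assume (A) or (B), and let $C_T=4(1+T)e^{2\gamma T}$. Then*

$$\sup_{t\le T}\int\big(|\tilde u-u|^2+|\tilde v-v|^2\big)\rho\,dx\le C_T\,\mathcal L .\tag{3}$$

*For every $\nu\ge0$,*

$$\mathbb E\sup_{t\le T}|X^\nu(t)-Y^\nu(t)|^2\le(1+\nu^2)\,T^2e^{2(\nu-1)_+\gamma T}\,C_T\,\mathcal L .\tag{4}$$

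*For every $\nu>0$, the laws on $C([0,T];\mathbb R^d)$ satisfy*

$$\mathrm{KL}\big(\mathrm{Law}(Y^\nu)\,\|\,\mathrm{Law}(X^\nu)\big)\le\frac{(1+\nu^2)T}{2\nu\kappa}\,C_T\,\mathcal L .\tag{5}$$

The proof is in Appendix B. The constant $C_T$ has no explicit dependence on $d$ or $\hbar$.

Assumption (A) can be checked in practice. Suppose that $V$ is smooth with bounded spatial derivatives of all orders $\ge2$, as for a harmonic trap with Gaussian pair interactions. Then $\psi_0\in\Sigma$ gives $\psi\in C([0,T];\Sigma)$ [13]. Feed-forward $\tanh$ networks are bounded together with all their derivatives. Hence (A) holds for them, and $\ell$ and $M$ can be bounded from the weights, $\kappa$ and $\|\nabla^2V\|_\infty/m$.

For an example with a node, take $\hbar=m=1$, $V=x^2/2$, $\psi_0\propto(1+\delta x)e^{-x^2/2}$ and $\tilde w=-x$. Assumption (B) fails for every $\delta\ne0$. Assumption (A) holds with $\gamma=1$, and $\mathcal L\le\delta^2$.

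For the uncorrected loss and general networks, convergence survives at a slower rate.

**Proposition 4.3.** *Assume (B), $\int e^{c_0|x|^2}\rho_0<\infty$ for some $c_0>0$, and $\ell+\sup_t|\tilde w(0,t)|\le\Lambda$. There are $C,\vartheta>0$, depending only on $\psi,T,d,\kappa,\Lambda$, such that whenever $\mathcal L_{\rm DSM}\le1$,*

$$\sup_{t\le T}\int|\tilde w-w|^2\rho\,dx+\mathbb E\sup_{t\le T}|X(t)-Y(t)|^2\le C\,\mathcal L_{\rm DSM}^{\vartheta}.$$

## 5 Examples

In this section $\hbar=m=1$. Every example satisfies (B), and the proofs are in Appendix C.

### 5.1 A Hidden Magnetic Field

The equation $r=0$ also describes a charged particle in a static magnetic field. Only the initial term of $\mathcal L_{\rm DSM}$ detects this field, and that term does not register how fast the particle moves or where it goes later.

**Proposition 5.1.** *Let $d=2$, $V=|x|^2/2$ and $T>0$. There is a sequence of coherent states and affine fields $\tilde w$, with $\ell\le3$ and $\ell_*=1$, along which $\mathcal L_{\rm DSM}\to0$ and $\sup_{t\le T}\mathbb E|X(t)-Y(t)|^2\to\infty$.*

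Thus (1) is false as stated. Allowing its constant to depend on the whole solution does not help.

**Proposition 5.2.** *Let $d=2$, $V=x_2^2/2$ and $T=1/2$. There are a fixed Gaussian solution and fields $\tilde w_n$, converging to $w$ uniformly together with their first two derivatives, such that $\mathbb E|X(T)-Y(T)|^2/\mathcal L_{\rm DSM}\to\infty$.*

In particular, Proposition 4.3 cannot hold with $\vartheta=1$ in general.

### 5.2 Dependence on the Networks

**Proposition 5.3.** *Let $d=1$, $V=x^2/2$ and $0<T<\pi/4$, and let $\psi$ be the ground state. For $b\to\infty$ there are fields with $R\equiv0$, $\ell\le1+2b^2$ and $\mathcal L\le4b^2e^{-b^2}$. For these fields, the left sides of both (1) and (3) are at least $e^{-(\cos^2T+o(1))b^2}$.*

Hence any constant valid for all networks with a given bound $\ell$ is at least $e^{c\ell}$ for large $\ell$. This holds even for a fixed problem with $M=0$.

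### 5.3 Dependence on the Potential

**Proposition 5.4.** *Let $d=1$, $T>0$ and $\tilde w=-x$. There are smooth potentials $V_\delta\ge0$ and solutions starting from $\psi_0\propto e^{-x^2/2}$ such that, as $\delta\to0$, the loss $\mathcal L$ stays bounded and $\mathbb E|X(T)-Y(T)|^2\to\infty$.*

So the constant must involve some quantity beyond $T$ and $\ell$, such as $M$ or $\ell_*$. The explicit constant in [1, Appendix F] involves no such quantity. The argument there replaces $\nabla V(Y)$ by $\nabla V(X)$, and it uses identities that hold only for gradient fields. Our proofs do not rely on it.

## 6 Discussion and Limitations

Like (1), our bounds concern continuous time and the population loss. Discretization and sampling errors must be estimated separately. Nodes are allowed under (A), but a node in a region of high density can force $\ell$ to be large, and the bound is then weak. We do not know whether $M$ can be replaced by $\|\nabla^2V\|_\infty$, or what the best exponent in Proposition 4.3 is.

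## 7 Conclusion

After one inexpensive correction, the DSM loss controls the learned velocities, trajectories and path law. Under (A), the constant can be bounded without knowing the wave function or the location of its zeros.

## Appendix A. Notation

- Repeated indices are summed. The product $a\cdot b=a_jb_j$ is bilinear, and $|a|^2=\bar a\cdot a$.
- For a vector field $f$, $\|\nabla f\|_\infty$ is the supremum over $(x,t)$ of the operator norm of its spatial Jacobian.
- $C^{2,1}$ means twice continuously differentiable in $x$ and once in $t$.
- $\xi=\tilde w-w=\alpha+i\beta$, with $\alpha,\beta$ real.
- For a random vector $Z$, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.
- $F_X(t)=\|\xi(X(t),t)\|$ and $F_Y(t)=\|\xi(Y(t),t)\|$, so that $F_Y^2=\int\rho|\xi|^2$.
- $D(t)=\|X(t)-Y(t)\|$ and $g(t)=\|R(X(t),t)\|$.
- $\varepsilon=F_Y(0)+\int_0^Tg$. By Cauchy–Schwarz, $\varepsilon^2\le(1+T)\mathcal L$.
- $\chi_n(x)=\chi(x/n)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $B_1$ and $\chi=0$ outside $B_2$.

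## Appendix B. Proofs of the Error Bounds

We may assume that $\mathcal L<\infty$.

### B.1 Preliminaries

We use two standard facts.

*Superposition* [14, Theorem 2.5]. A narrowly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against it in space-time, is the marginal flow of a solution of the martingale problem.

In our setting, $\partial_t\rho+\operatorname{div}(\rho v)=0$ and $\rho u=\frac\kappa2\nabla\rho$. So $\rho$ solves the Fokker–Planck equation of $Y^\nu$. Under (A), $\int\rho|w|^2\le\kappa^2\|\nabla\psi\|_{L^2}^2$. Under (B), $\rho$ is transported by the Lipschitz field $v$, so its second moments are bounded. Thus $Y^\nu$ exists in both cases. Both $X$ and $Y$ have bounded second moments on $[0,T]$.

*Girsanov bound.* Let $Z$ and $Z'$ have the same initial law, noise $\sigma\,dW$ with $\sigma>0$, and drifts $b$ and $b'$. If $b'$ is Lipschitz in $x$ with linear growth, then

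$$\mathrm{KL}(\mathrm{Law}\,Z\,\|\,\mathrm{Law}\,Z')\le\frac1{2\sigma^2}\int_0^T\mathbb E|(b-b')(Z(t),t)|^2dt .\tag{6}$$

Indeed, $Z$ is the image of $\big(Z(0),\,W+\sigma^{-1}\int(b-b')(Z)\,dt\big)$ under the solution map for $b'$. So (6) follows from data processing and the entropy bound for a drifted Brownian motion [9, 15].

**Lemma B.1.** *With $\bar\nu=\max(1,\nu)$,*

$$\Big\|\sup_{t\le T}|X^\nu-Y^\nu|\Big\|\le\sqrt{1+\nu^2}\int_0^Te^{\bar\nu\ell(T-t)}F_Y(t)\,dt .\tag{7}$$

*Moreover,*

$$D(t)\le\int_0^t(\ell D+\sqrt2F_Y),\qquad\text{and under (B),}\quad D(t)\le\int_0^t(\ell_*D+\sqrt2F_X).\tag{8}$$

*Proof.* The noise cancels in $X^\nu-Y^\nu$. Adding and subtracting the learned drift at $Y^\nu$ bounds the derivative of this difference by

$$\bar\nu\ell\,|X^\nu-Y^\nu|+\sqrt{1+\nu^2}\,|\xi(Y^\nu,t)| .$$

Gronwall's and Minkowski's inequalities give (7), since $Y^\nu(t)$ has density $\rho$ for every $\nu$. Taking $\nu=1$ and integrating gives the first bound in (8). For the second, add and subtract the true drift at $X$. ∎

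### B.2 Wave Functions with Nodes

Let $\mathcal P=\partial_t-\frac{i\kappa}2\Delta+\frac i\hbar V$, so that $\mathcal P\psi=0$.

**Lemma B.2.** *Suppose that $|\nabla V|\le C(1+|x|)$, $\Phi\in C([0,T];L^2)$ and $f\in L^\infty(0,T;L^2)$. If $\mathcal P\Phi=f$ in distributions, then*

$$\|\Phi(t)\|_{L^2}^2=\|\Phi(0)\|_{L^2}^2+2\operatorname{Re}\int_0^t\!\!\int\bar\Phi f .$$

*Proof.* Let $\varphi_n$ be a standard mollifier supported in $B_{1/n}$, and put $\Phi_n=\varphi_n*\Phi$. Then $\mathcal P\Phi_n=\varphi_n*f+c_n$, where the commutator with $V$ satisfies $|c_n|\le Cn^{-1}(1+|x|)\,\varphi_n*|\Phi|$. Therefore

$$\frac d{dt}\int\chi_n|\Phi_n|^2=2\operatorname{Re}\int\chi_n\bar\Phi_n(\varphi_n*f+c_n)+\kappa\int\nabla\chi_n\cdot\operatorname{Im}(\bar\Phi_n\nabla\Phi_n).$$

The factor $n^{-1}(1+|x|)\chi_n$ is bounded and tends to zero pointwise, so the term with $c_n$ tends to zero. Since $\|\nabla\Phi_n\|_{L^2}\le Cn\|\Phi\|_{L^2}$, the last term is at most $C\|\Phi\|_{L^2}\|\Phi_n\|_{L^2(|x|\ge n)}$, which also tends to zero. All terms are bounded uniformly in $n$ and $t$. Integrate in time and let $n\to\infty$. ∎

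**Lemma B.3.** *Under (A), $F_Y^2$ is absolutely continuous, and for almost every $t$,*

$$\frac12\frac d{dt}F_Y^2=\int\rho\,\operatorname{Re}\big(\bar\xi\cdot R-\bar\xi_j\xi_k\,\partial_k\tilde v_j\big).$$

*Proof.* Put $\Phi=\tilde w\psi-\kappa\nabla\psi\in C([0,T];L^2)$. Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, we have $\Phi=\xi\psi$ almost everywhere. Hence $\|\Phi\|_{L^2}=F_Y$. In distributions,

$$\mathcal P(\tilde w_j\psi)=\Big(\partial_t\tilde w_j-\frac{i\kappa}2\Delta\tilde w_j\Big)\psi-i\kappa\,\partial_k\tilde w_j\,\partial_k\psi,\qquad \mathcal P(\kappa\partial_j\psi)=-\frac im(\partial_jV)\psi .$$

Substituting $\kappa\partial_k\psi=\tilde w_k\psi-\Phi_k$ and using (2) gives

$$\mathcal P\Phi_j=\Big(R_j+\frac{i\kappa}2\partial_k\Omega_{jk}+i\tilde u_k\Omega_{jk}\Big)\psi+i(\partial_k\tilde w_j)\Phi_k .\tag{9}$$

The bracket grows at most linearly in $x$. So the right side lies in $L^\infty(0,T;L^2)$, and Lemma B.2 applies.

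Next we claim that, for each fixed $t$ and any $\psi\in\Sigma$,

$$\kappa\int\bar\Phi_j\psi\,\partial_k\Omega_{jk}=\frac\kappa2\int\rho\sum_{j,k}|\Omega_{jk}|^2-\int\Omega_{jk}\bar\Phi_j\,(2\tilde u_k\psi-\Phi_k).\tag{10}$$

Both sides are continuous on $\Sigma$, so we may take $\psi\in C_c^\infty$. Antisymmetry of $\Omega$ and the identity $\kappa\partial_k\bar\psi=\overline{\tilde w_k}\,\bar\psi-\bar\Phi_k$ give

$$\kappa\,\Omega_{jk}\partial_k\bar\Phi_j=-\frac\kappa2\sum_{j,k}|\Omega_{jk}|^2\,\bar\psi+\Omega_{jk}\overline{\tilde w_k}\,\bar\Phi_j .$$

Integrate the left side of (10) by parts, and use this formula together with $\kappa\partial_k\psi=\tilde w_k\psi-\Phi_k$. This proves (10).

Now pair (9) with $\bar\Phi_j$, insert (10), and take real parts. The term with $|\Omega_{jk}|^2$ is purely imaginary, and the terms with $\tilde u_k\Omega_{jk}$ cancel. What remains is

$$\operatorname{Re}\int\Big[\bar\Phi\cdot R\,\psi+\frac i2(\partial_k\tilde w_j+\partial_j\tilde w_k)\bar\Phi_j\Phi_k\Big].$$

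A real symmetric matrix has a real Hermitian form, so only $\tilde v$ contributes to the second term. This gives the stated identity. ∎

### B.3 Lipschitz Velocities

Assume (B), and put $S=\ell+\ell_*$. Then $\xi$ is $S$-Lipschitz. Also $S>0$, because an integrable $\rho$ cannot have constant $u$.

By interior parabolic regularity and the Harnack inequality [16], $X(t)$ has a positive density $p\in C^{2,1}(\mathbb R^d\times(0,T])$. Define

$$s=\frac\kappa2\nabla\log p,\qquad e=\tilde u-s .$$

The Fokker–Planck equation of $X$ then reads

$$\partial_tp+\operatorname{div}\big(p(\tilde v+e)\big)=0 .\tag{11}$$

The field $e$ measures how far $\tilde u$ is from the osmotic velocity of the samples. The next lemma controls it with constant one.

**Lemma B.4.** *For every $t\le T$, $\ \int_0^t\!\int p|e|^2\le\int_0^tF_X^2$.*

*Proof.* Put $b=u+v$, $\zeta=\alpha+\beta$, $h=p/\rho$ and $\eta=p\log h-p+\rho\ge0$. By (6) with reference process $Y$,

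$$\int\eta(x,t)\,dx=\mathrm{KL}(p_t\|\rho_t)\le\kappa^{-1}\int_0^tF_X^2 .$$

This is bounded on $[0,T]$ and tends to zero as $t\to0$. The Fokker–Planck equations for $p$ and $\rho$ give

$$\partial_t\eta-\frac\kappa2\Delta\eta+\operatorname{div}(b\eta)=-\log h\,\operatorname{div}(p\zeta)-\frac\kappa2\,p\,|\nabla\log h|^2 .$$

Test this equation with $\chi_n$ on $[t_0,t]$, where $t_0>0$. The fields $b$ and $\zeta$ grow at most linearly, and $p|\log h|\le\eta+p+\rho$. So the terms containing derivatives of $\chi_n$ are bounded by $C\iint_{|x|\ge n}(\eta+p+\rho)$, which tends to zero. With $z=\frac\kappa2\nabla\log h=s-u$, we obtain

$$\int_{t_0}^t\!\!\int\chi_np|z|^2\le\frac\kappa2\mathrm{KL}(p_{t_0}\|\rho_{t_0})+\int_{t_0}^t\!\!\int\chi_np\,\zeta\cdot z+o(1).$$

Let $\|\cdot\|_*$ be the norm of $L^2(p\,dx\,dt)$ on $\mathbb R^d\times(0,t)$. Young's inequality shows that $\|z\|_*<\infty$. Letting $n\to\infty$ and then $t_0\to0$ gives $\|z\|_*^2\le\iint p\,\zeta\cdot z$. Equivalently, $\|z-\zeta/2\|_*\le\|\zeta\|_*/2$. Finally, $e=\frac12(\alpha-\beta)-(z-\zeta/2)$, so

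$$\|e\|_*\le\tfrac12\big(\|\alpha-\beta\|_*+\|\alpha+\beta\|_*\big)\le\big(\|\alpha\|_*^2+\|\beta\|_*^2\big)^{1/2}.\qquad∎$$

**Lemma B.5.** *With $\gamma_0=\ell_*+2S$,*

$$F_X(t)^2\le F_X(0)^2+2\gamma_0\int_0^tF_X^2+2\int_0^t\!\!\int p\,\operatorname{Re}(\bar\xi\cdot R).$$

*Proof.* The expression (2) vanishes when $\tilde w$ is replaced by $w$. Subtracting, and using that $\nabla w$ is symmetric, gives

$$\partial_t\xi_j+\tilde v_k\partial_k\xi_j=R_j+i\xi_k\partial_kw_j+i\tilde u_k\partial_j\xi_k+\frac{i\kappa}2\partial_j\partial_k\xi_k .$$

Define the flux

$$J_k=\tfrac12p(\tilde v_k+e_k)|\xi|^2-\tfrac\kappa2\,p\operatorname{Re}\big(i\bar\xi_j\partial_j\xi_k\big).$$

The sum $\partial_k\bar\xi_j\,\partial_j\xi_k$ is real, because conjugation exchanges $j$ and $k$. Using this fact, (11) and $\frac\kappa2\nabla p=ps$, we find

$$\partial_t\frac{p|\xi|^2}2+\operatorname{div}J=p\operatorname{Re}\Big[\bar\xi\cdot R-\bar\xi_j\xi_k\partial_kv_j+\bar\xi_je_k(\partial_k\xi_j+i\partial_j\xi_k)\Big].$$

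The right side is integrable and is at most $p\big[\operatorname{Re}(\bar\xi\cdot R)+\ell_*|\xi|^2+2S|\xi||e|\big]$. Moreover,

$$\frac{|J|}{1+|x|}\le Cp\,(1+|x|)(1+|x|+|e|),$$

which is integrable in space-time by Lemma B.4. We may therefore test with $\chi_n$ on $[t_0,t]$ and let $n\to\infty$. We then let $t_0\to0$, using the continuity of $F_X$. Cauchy–Schwarz and Lemma B.4 give $\iint p|\xi||e|\le\int_0^tF_X^2$, which finishes the proof. ∎

### B.4 Proof of Theorem 4.2

We first show that, in both cases,

$$F_Y(t)\le2e^{\gamma t}\varepsilon .\tag{12}$$

*Case (A).* Since $R$ is $M$-Lipschitz, $\|R(Y(t),t)\|\le g+MD$. Lemma B.3 then gives $(F_Y^2)'\le2\ell F_Y^2+2(g+MD)F_Y$, and hence

$$F_Y(t)\le F_Y(0)+\int_0^t(\ell F_Y+g+MD).$$

Let $G=F_Y+\sqrt{M/2}\,D$. Adding $\sqrt{M/2}$ times the first bound in (8) yields

$$G(t)\le\varepsilon+(\ell+\sqrt{2M})\int_0^tG .$$

Gronwall's inequality gives (12).

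*Case (B).* Let $H^2=F_X(0)^2+2\gamma_0\int_0^tF_X^2+2\int_0^tgF_X$. Lemma B.5 gives $F_X\le H$, so $(H^2)'\le2\gamma_0H^2+2gH$. Since $F_X(0)=F_Y(0)$, it follows that $F_X(t)\le e^{\gamma_0t}\varepsilon$. By the second bound in (8),

$$D(t)\le\sqrt2\int_0^te^{\ell_*(t-\tau)}F_X(\tau)\,d\tau\le\frac{e^{\gamma_0t}\varepsilon}{\sqrt2\,S}.$$

Now $F_Y\le F_X+SD$ and $\gamma_0\le\gamma$, which gives (12).

*The three bounds.* Squaring (12) and using $\varepsilon^2\le(1+T)\mathcal L$ proves (3). Inserting (12) into (7) and using $\ell\le\gamma$ proves (4). For (5), apply (6) with $Z=Y^\nu$, $Z'=X^\nu$ and $\sigma^2=\nu\kappa$, and use $|\beta+\nu\alpha|^2\le(1+\nu^2)|\xi|^2$. ∎

### B.5 Proof of Proposition 4.3

Write $L=\mathcal L_{\rm DSM}$. All constants below depend only on the quantities listed in the proposition. We have $|\Omega|\le C$ and $|\xi|+|\tilde w|\le C(1+|x|)$, so $\mathcal L<\infty$. Lemma B.5, Young's inequality and Gronwall's inequality give

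$$\sup_tF_X^2\le C\Big(L+\sup_t|I(t)|\Big),\qquad I(t)=\int_0^t\!\!\int p\,\bar\xi_j\Omega_{jk}\tilde v_k .$$

We first bound $p$. For each noise path, the equation for $X$ defines a diffeomorphism $\Theta_t$ whose Jacobian determinant lies between $e^{-d\ell T}$ and $e^{d\ell T}$. So $p(x,t)$ is within a constant factor of $\mathbb E\rho_0(\Theta_t^{-1}x)$. Also $\mathbb E|\Theta_t^{-1}x|^2\le C(1+|x|^2)$. Since $\log\rho_0$ has bounded Hessian and $\rho_0$ is integrable, we have $-C(1+|x|^2)\le\log\rho_0\le C$. Jensen's inequality now gives

$$e^{-C(1+|x|^2)}\le p(x,t)\le C .\tag{13}$$

Split $I$ using $\chi_n$, for real $n\ge1$. Since $\sup_t|X(t)|\le C(1+|X(0)|+\sup_t|W(t)|)$ has Gaussian tails, the part with $1-\chi_n$ is at most $Ce^{-cn^2}$.

For the other part, put $Q(x,t)=\xi(x,0)+\int_0^tr(x,\tau)\,d\tau$. Both $w(\cdot,0)$ and $r-\partial_t\tilde w$ are gradients, so $\Omega_{jk}=\partial_jQ_k-\partial_kQ_j$ in distributions. By (13),

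$$\int_{B_{2n}}|Q|^2dx\le Ce^{Cn^2}L .$$

Integrate by parts against the $C^1$ function $\chi_np\,\bar\xi_j\tilde v_k$. The part with $\chi_n$ is then at most

$$Cn^2\int_0^T\!\!\int_{B_{2n}}p\,(1+|s|)\,|Q|\le Ce^{Cn^2}L^{1/2}.$$

Here we used $p\le C$ and $\iint p|s|^2\le C$, which follows from Lemma B.4.

Thus $\sup_t|I|\le C_1e^{C_1n^2}L^{1/2}+Ce^{-cn^2}$. Choose $n^2=\max\{1,\log(1/L)/(4C_1)\}$, or let $n\to\infty$ if $L=0$. This gives $\sup_tF_X^2\le CL^\vartheta$ for some $\vartheta>0$. The claim follows from (8), the inequality $F_Y\le F_X+SD$, and (7). ∎

## Appendix C. Proofs for the Examples

### C.1 Proof of Proposition 5.1

Let $\mathsf J$ be the rotation with $\mathsf Je_1=e_2$. For $P\ge1$, take the coherent state with $w=-x+iPe^{-it}e_1$. Its density is Gaussian with mean $P\sin t\,e_1$ and covariance $I/2$. Set

$$\delta=P^{-1/2},\quad \mu=\sqrt{1+\delta^2},\quad N=-\mu I+i\delta\mathsf J,\quad c(t)=iPe^{-i\mu t}e^{\delta t\mathsf J}e_1,\quad \tilde w=Nx+c(t).$$

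Then $\ell=\mu+\delta\le3$. Since $N^{\mathsf T}N=I$ and $c'=iN^{\mathsf T}c$, we get

$$r=c'-iN^{\mathsf T}(Nx+c)+ix=0 .$$

Therefore $\mathcal L_{\rm DSM}=(\mu-1)^2+\delta^2\le2/P$.

The mean $y(t)=\mathbb EX(t)$ solves

$$y'=(-\mu+\delta\mathsf J)y+P(\sin\mu t+\cos\mu t)\,e^{\delta t\mathsf J}e_1,\qquad y(0)=0 .$$

The solution is $y=(P/\mu)\sin(\mu t)\,e^{\delta t\mathsf J}e_1$. For fixed $t\in(0,\min(T,1)]$, it follows that

$$\mathbb E[X_2(t)-Y_2(t)]=\frac P\mu\sin(\mu t)\sin(\delta t)\sim\sqrt P\,t\sin t\to\infty\qquad(P\to\infty).\qquad∎$$

### C.2 Proof of Proposition 5.2

Take the Gaussian solution with

$$w=\Big(-\frac{x_1}{1/8+it},\,-x_2\Big).$$

Then $Y_1(t)$ is a centered Gaussian with variance $\sigma_t^2=(1+64t^2)/16$. For a perturbation $\zeta$, the residual of $w+\delta\zeta$ is $\delta\,r_1[\zeta]-\frac{i\delta^2}2\nabla(\zeta\cdot\zeta)$, where

$$r_1[\zeta]=\partial_t\zeta-i\nabla\big(\tfrac12\operatorname{div}\zeta+w\cdot\zeta\big).$$

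Fix $n\ge1$. Let $G(x_1,t)$ be the polynomial of degree at most $2n$ in $x_1$ that solves

$$\partial_tG=i\big(\tfrac12\partial_1^2G+w_1\partial_1G-G-x_1^{2n}\big),\qquad G(\cdot,0)=0 .$$

This is a linear ODE for the coefficients. Put $\zeta=(x_2\partial_1G,\;G+x_1^{2n})$. Then $r_1[\zeta]=0$ and $\zeta(x,0)=(0,x_1^{2n})$.

Let $A(t)=\mathbb EY_1(t)^{2n}=(2n-1)!!\,\sigma_t^{2n}$, which is increasing, and let $B(t)=\mathbb EG(Y_1(t),t)$. The continuity equation gives $B'=\mathbb E[\partial_tG+v_1\partial_1G]$. Integration by parts gives $\mathbb E[\frac12\partial_1^2G+u_1\partial_1G]=0$. Hence $B'=-i(B+A)$, so $|B(t)|\le tA(t)\le A(t)/2$. It follows that

$$\mathbb E(\operatorname{Re}\zeta_2+\operatorname{Im}\zeta_2)(Y(t),t)\ge A-\sqrt2|B|\ge A/4 .$$

Now use the smooth fields $\tilde w=w+\delta\chi_k\zeta$. For these,

$$(X_2-Y_2)'=-(X_2-Y_2)+\delta\,\big[\chi_k(\operatorname{Re}\zeta_2+\operatorname{Im}\zeta_2)\big](X,t).$$

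Let $\delta\to0$, so that $X\to Y$ pathwise, and then let $k\to\infty$. The first limit uses bounded convergence. The second uses the polynomial growth of $\zeta$ and the Gaussian tails of $\rho$. In this iterated limit,

$$\delta^{-2}\mathcal L_{\rm DSM}\to(4n-1)!!\,\sigma_0^{4n}\le4^n\big((2n-1)!!\big)^2\sigma_0^{4n}.$$

Also, since $\sigma_t^2\ge5\sigma_0^2$ for $t\ge1/4$,

$$\lim\delta^{-1}\,\mathbb E[X_2(T)-Y_2(T)]\ge\frac14\int_0^Te^{-(T-t)}A(t)\,dt\ge c\,(2n-1)!!\,5^n\sigma_0^{2n},$$

with $c>0$ independent of $n$. So the limiting ratio of squared error to loss is at least $c^2(25/4)^n$. For each $n$, choose $k$ large, and then choose $\delta$ so small that $\|\delta\chi_k\zeta\|_{C^2}\le1/n$ and the ratio is at least half this bound. ∎

### C.3 Proof of Proposition 5.3

Here $w=-x$. Put $z=2be^{-it}$, $q=b\cos t$ and $f=1+e^{z(x-q)}$. Since $z'=-iz$ and $(zq)'=-\frac i2z^2$, we have $\partial_tf=\frac i2\partial_x^2f-ix\,\partial_xf$. Hence $f\psi$ solves the Schrödinger equation. Let $\tilde w$ be its logarithmic derivative, so that

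$$\xi=\frac z{1+e^{-z(x-q)}},\qquad\partial_x\xi=\frac{z^2}{4\cosh^2(z(x-q)/2)} .$$

For real $y_1,y_2$ with $|y_2|\le|y_1|$, we have $|\cosh(y_1+iy_2)|^2=\sinh^2y_1+\cos^2y_2\ge1$. So for $t\le\pi/4$ the function $f$ has no zeros, $R=0$, and $|\partial_x\xi|\le b^2$. In particular, $\ell\le1+2b^2$.

At $t=0$ we have $|\xi|^2\le4b^2e^{2b(x-b)}$. Integrating against $\rho_0=\pi^{-1/2}e^{-x^2}$ gives $\mathcal L\le4b^2e^{-b^2}$. At time $T$ we have $|\xi|\ge b$ on $\{x\ge b\cos T\}$. This gives the lower bound for the left side of (3).

For the position error, fix $\tau\in(0,T)$ and put $t_0=T-\tau$. On $[t_0,T]$ write $Y(t)=e^{-(t-t_0)}Y(t_0)+N(t)$, where the noise term $N$ is independent of $Y(t_0)$. Consider the event

$$E=\Big\{Y(t_0)\ge e^\tau(b\cos t_0+3),\ \inf_{[t_0,T]}N\ge-1\Big\}.$$

Its probability is $\exp\big(-(e^{2\tau}\cos^2t_0+o(1))b^2\big)$, and on it $Y\ge q+2$ throughout $[t_0,T]$.

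Let $Z=X-Y$. On $E$, whenever $t\in[t_0,T]$ and $|Z|\le1$, we have $X\ge q+1$. At such times, for large $b$,

$$Z'=-Z+2b(\cos t-\sin t)+o(1)\ge cb .$$

So $Z$ crosses $[-1,1]$ at most once during $[t_0,T]$, and spends time at most $2/(cb)$ there. Thus $\int_{t_0}^TZ^2\ge\tau/2$ on $E$ for large $b$, and $\sup_t\mathbb EZ(t)^2\ge\mathbb P(E)/2$. Letting $\tau\to0$ after $b\to\infty$ finishes the proof. ∎

### C.4 Proof of Proposition 5.4

Let $\rho_0=\pi^{-1/2}e^{-x^2}$ and $a(t)=t^2/(T+\delta-t)$, with $0<\delta\le1$. Define

$$\rho=\tfrac12\big(\rho_0(x)+\rho_0(x-a)\big),\qquad\lambda=\frac1{1+e^{a^2-2ax}},\qquad u=-x+a\lambda,\qquad v=\dot a\lambda .$$

Then $u=\frac12\partial_x\log\rho$ and $\partial_t\rho+\partial_x(\rho v)=0$. Define the potential by

$$\partial_xV_\delta=-\partial_tv-v\,\partial_xv+u\,\partial_xu+\tfrac12\partial_x^2u .$$

With a suitable time-dependent phase, $\sqrt\rho\,e^{i\int v\,dx}$ solves the Schrödinger equation and satisfies (B). It starts at $\sqrt{\rho_0}$ because $a(0)=\dot a(0)=0$.

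We have $\partial_x\lambda=2a\lambda(1-\lambda)$ and $\partial_t\lambda=2\dot a(x-a)\lambda(1-\lambda)$. For fixed $\delta$, the bounds $|x-a|\lambda(1-\lambda)\le C(a+1/a)$ and $\dot a^2\le C_\delta\,a$ show that $\partial_xV_\delta-x$ is bounded. So we can make $V_\delta\ge0$ by adding a constant.

For $\tilde w=-x$, the process $X$ is stationary with density $\rho_0$, the initial loss is zero, and $R=i(\partial_xV_\delta-x)$. Since $|\dot a|+|\ddot a|\le C(1+a)^3$ uniformly in $\delta$,

$$|R|\le C\lambda\,(1+|x|)(1+a)^9 .$$

Using $\lambda^2\le\lambda^{1/2}\le e^{ax-a^2/2}$, we obtain

$$\int\rho_0|R|^2\le C(1+a)^{20}e^{-a^2/4}\le C .$$

So $\mathcal L$ is bounded uniformly in $\delta$. On the other hand, $\mathbb E[Y(T)-X(T)]=a(T)/2=T^2/(2\delta)\to\infty$. ∎
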